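\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Successive Refinement with Broadcast Advantage:\\ Necessary and Sufficient Conditions\\ in the Two-Encoder Gaussian Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two encoders observe the components of a bivariate Gaussian source, take turns to transmit to a base station, and overhear each other without error. Under quadratic distortion, the ping-pong scheme of Chen, Barrenetxea and Vetterli is known to stay on the sum-rate surface of distributed source coding. We determine what arbitrary codes can do. For any number of stages and any stage rates, we give closed-form necessary and sufficient conditions on the distortions, provided that the intermediate reconstructions, if there are any, lie on that surface. In particular, we obtain the rate-distortion region for a single final reconstruction, including the two-stage region that those authors left open. When only cumulative sum-rates are constrained, we find all achievable sequences of distortion pairs, on or off the surface. With prescribed stage rates, the surface assumption can be removed for two stages. For three stages, we show that without it non-Gaussian descriptions can outperform our Gaussian procedure.
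\end{abstract}

\section{Introduction}
\label{sec1}
In a wireless camera network, a message sent to the base station (BS) is also heard by the neighboring cameras. Chen, Barrenetxea and Vetterli~\cite{CBV10} used this broadcast advantage to build a successive approximation scheme for two encoders, called DiSAC2. The encoders alternate, and each quantizes the part of its source that cannot be predicted from the earlier messages. For Gaussian sources and quadratic distortion, they proved that each of three stages lies on the \textit{Wagner Surface}, the sum-rate surface of two-encoder distributed source coding (DSC2)~\cite{WTV}. They later extended this to any number of stages~\cite{CBV12}.

These theorems evaluate one scheme, and compare it with the limit of a different network, in which nothing is overheard. They do not say which other trajectories are successively refinable, or what is gained when the BS skips some reconstructions. Even for two stages and a single reconstruction, the rate-distortion region is listed as unknown in~\cite{CBV10}.

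In this paper, we answer these questions for the quadratic Gaussian case. Theorem~\ref{main} allows any number of stages, any order of speakers, any stage rates and any set of decoding stages. It characterizes the achievable distortions when all reconstructions before the last lie on the Wagner Surface. At one extreme it gives the theorems of~\cite{CBV10,CBV12} together with their converse. At the other it gives the full region for one final reconstruction, which is strictly larger than that of DSC2 because an encoder can relay what it has overheard. Theorem~\ref{sumrate} drops the surface assumption when only cumulative sum-rates are constrained.

The paper proceeds as follows. Sec.~\ref{sec2} recalls earlier work. Sec.~\ref{sec3} contains the setup, the coding procedure, the main theorem and further properties. Sec.~\ref{sec4} treats prescribed stage rates with intermediate reconstructions off the surface. We solve that problem for two stages, but not for three, where we show that our Gaussian procedure is insufficient.

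\section{Related work}
\label{sec2}
\subsection{Multiterminal source coding}
The quadratic Gaussian region of DSC2 was found by Wagner, Tavildar and Viswanath~\cite{WTV}, who completed the work of Oohama~\cite{Oohama}. Other converse proofs are due to Wang, Chen and Wu~\cite{WCW} and to Courtade~\cite{Courtade}. We follow Courtade's route, applying a multi-round form of his inequality to every prefix of the conversation.

Kaspi and Berger~\cite{KB} introduced partially separated encoders, and Kaspi~\cite{Kaspi} solved two-way source coding. Rey Vega, Piantanida and Hero~\cite{RPH} gave a multi-round inner bound for three terminals, with converses under lossless or degradedness assumptions. Our coding procedure uses the code tree and cooperative binning of these works. Our contribution is to prove its optimality in the cases above and to find the regions explicitly. For the Gaussian CEO problem, interaction does not reduce the sum-rate~\cite{PRT}. The analogous fact holds here, but our concern is with the constraints on individual stages and those that link different reconstructions.

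\subsection{Successive approximation coding}
Equitz and Cover~\cite{EC} characterized the successively refinable single sources. Nayak et al.~\cite{NTGE} treated a vector source with individual distortions and one encoder. Chen and Berger~\cite{CB} characterized distributed successive refinement in the Gaussian CEO problem without overhearing. With overhearing, the strongest earlier result we know is the achievability theorem of~\cite{CBV12}.

\section{$K$-stage coding with broadcast advantage}
\label{sec3}
\subsection{Setup and notations}
The blocks $(\bX,\bY)$ consist of $n$ independent copies of a centered Gaussian pair $(X,Y)$ with unit variances and correlation $\rho$. Throughout, $0<\rho<1$; a negative correlation is handled by changing the sign of $Y$. We put $\nu=1-\rho^2$ and use natural logarithms.

There are $K$ stages. Each has a prescribed \textit{speaker}, ENCx or ENCy, and the other encoder is the \textit{listener}. The speakers need not alternate. The message $C_k$ is any function of the speaker's block and of $C^{k-1}=(C_1,\dots,C_{k-1})$. It has rate $R_k\ge0$ if it takes at most $e^{nR_k}$ values.

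A set $\cT\subseteq\{1,\dots,K\}$ of \textit{decoding stages} is given, with $K\in\cT$. At each $k\in\cT$ the BS estimates both blocks from $C^k$. A \textit{specification} consists of rates $R_1,\dots,R_K$ and positive pairs $(D_{X_k},D_{Y_k})$, $k\in\cT$. It is \textit{achievable} if, for every $\epsilon>0$, some code has rates $R_k+\epsilon$ and per-letter mean squared errors at most $D_{X_k}+\epsilon$ and $D_{Y_k}+\epsilon$. We set $D_{X_0}=D_{Y_0}=1$.

Let $S_k^X$ and $S_k^Y$ be the total rates of ENCx and ENCy in stages $1,\dots,k$, and define
\[
S_k=S_k^X+S_k^Y,\qquad E_k=e^{2S_k},\qquad q_k=\nu+\rho^2e^{-2S_k},\qquad \varphi_k=E_kq_k=\rho^2+\nu E_k .
\]
Thus $E_0=q_0=\varphi_0=1$ and
\begin{equation}
1\le \varphi_k/\varphi_{k-1}\le e^{2R_k}.
\label{growth}
\end{equation}
Stage $k$ lies on the \textit{Wagner Surface} if
\begin{equation}
D_{X_k}D_{Y_k}=q_ke^{-2S_k}.
\label{surface}
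\end{equation}
Solving (\ref{surface}) for $S_k$ gives the sum-rate formula of~\cite{WTV} that is used in~\cite{CBV10}.

Both the coding procedure and the converse are expressed through one object. A \textit{path} for the given rates is a sequence $(A_k,B_k)_{k=0}^K$ with $A_0=B_0=1$ such that:
\begin{itemize}
\item[(P1)] At stage $k$ the speaker's coordinate ($A$ for ENCx, $B$ for ENCy) is multiplied by a factor in $[1,e^{2R_k}]$, and the other coordinate is unchanged.
\item[(P2)] $A_kB_k\ge\varphi_k$ for every $k$.
\end{itemize}
The path \textit{touches} at $k$ if $A_kB_k=\varphi_k$.

\subsection{Coding procedure}
\label{coding}
\subsubsection{General descriptions}
Let $U_1,\dots,U_K$ be random variables generated in turn, $U_k$ from the speaker's source letter and $U^{k-1}$, with $I(X,Y;U^K)<\infty$. Write $L_k$ for the listener's source letter, and put
\[
I_k=I(X,Y;U_k|U^{k-1}),\qquad J_k=I(L_k;U_k|U^{k-1}).
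\]
The next lemma is a form of the inner bounds in~\cite{KB,RPH}. We prove it because we need continuous alphabets and several decoding stages.

\begin{lemma}
\label{general}
Suppose that $R_k\ge I_k-J_k$ for all $k$, and that $\sum_{j=l}^kR_j\ge\sum_{j=l}^kI_j$ for all $k\in\cT$ and $1\le l\le k$. Then the distortions $\Ex\,\mathrm{Var}(X|U^k)$ and $\Ex\,\mathrm{Var}(Y|U^k)$, $k\in\cT$, are simultaneously achievable.
\end{lemma}

\begin{IEEEproof}
Build a tree in which every node of depth $k-1$ has $M_k=\lceil e^{n(I_k+2\epsilon)}\rceil$ children. Each child carries a word drawn independently from the $n$-fold product of $P_{U_k|U^{k-1}}$, given the words of its ancestors. Independently, give each node of depth $k$ a uniform label among $\lceil e^{n(R_k+4\epsilon)}\rceil$ values. Let $\Lambda_k$ and $\Lambda_k'$ be the $n$-letter densities of $P_{U_k|X,Y,U^{k-1}}$ and $P_{U_k|L_k,U^{k-1}}$ with respect to $P_{U_k|U^{k-1}}$. The speaker can compute the first, and the listener the second.

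At stage $k$ the speaker scans the children of the current node and accepts each with probability $\min\{1,e^{-n(I_k+\epsilon)}\Lambda_k\}$. It moves to the first accepted child, or to the first child if none is accepted, and broadcasts the label. The listener looks for a unique child with this label and with $\Lambda'_k\ge e^{n(J_k-\epsilon)}$. If $k\in\cT$, the BS looks for a unique branch of length $k$ that matches all $k$ labels.

It suffices to bound the error probabilities in the run where each listener is afterwards told the true node, since the actual run agrees with it up to the first error. In this run the chosen branch is independent of the labels.

Condition on the sources and the words chosen before stage $k$, and let $\theta$ be the mean of $\min\{\Lambda_k,e^{n(I_k+\epsilon)}\}$ for a fresh child. No child is accepted with probability at most $\exp(-\theta e^{n\epsilon})$. An accepted word is within total variation $1-\theta$ of the product test channel. Moreover, $1-\theta$ is at most the test-channel probability that $\Lambda_k>e^{n(I_k+\epsilon)}$. By the law of large numbers and induction on $k$, the sources and chosen words are therefore within total variation $o(1)$ of $n$ independent copies of $(X,Y,U^K)$.

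In particular, the true word passes the listener's threshold with probability $1-o(1)$. By Markov's inequality, the expected number of children that pass is at most $M_ke^{-n(J_k-\epsilon)}$. A false child thus passes with the right label with probability at most $M_ke^{-n(J_k+R_k+3\epsilon)}=o(1)$. A false branch that leaves the true one at depth $l$ confuses the BS with probability at most $\prod_{j=l}^kM_je^{-n(R_j+4\epsilon)}=o(1)$.

The BS applies the conditional means letter by letter, and replaces an estimate by zero if decoding fails or its squared norm exceeds $2n$. With probability $1-o(1)$ all empirical distortions are within $\epsilon$ of their targets. Fix a tree, labels and acceptance coins for which this remains true. On the exceptional event the distortion of $\bX$ is at most $2\|\bX\|^2/n+4$, which contributes $o(1)$ by the Cauchy--Schwarz inequality. The same holds for $\bY$.
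\end{IEEEproof}

\subsubsection{Gaussian descriptions}
A path tells each speaker how finely to describe its source.

\begin{lemma}
\label{inner}
For every path, the pairs $(D_{X_k},D_{Y_k})=(B_k/E_k,\,A_k/E_k)$ are simultaneously achievable at all stages where the path touches.
\end{lemma}

\begin{IEEEproof}
With independent standard normal $W_k$, take $U_k=\sqrt{(A_k-A_{k-1})/\nu}\,X+W_k$ if ENCx speaks, and $U_k=\sqrt{(B_k-B_{k-1})/\nu}\,Y+W_k$ otherwise. The inverse covariance matrix of $(X,Y)$ given $U^k$ is
\[
\frac1\nu\begin{pmatrix}A_k&-\rho\\-\rho&B_k\end{pmatrix}.
\]
If ENCx speaks, then $I_k-J_k=I(X;U_k|Y,U^{k-1})=\frac12\log(A_k/A_{k-1})\le R_k$, and similarly for ENCy. Also
\[
I_1+\dots+I_k=\frac12\log\frac{A_kB_k-\rho^2}{\nu}\ge S_k ,
\]
with equality where the path touches. Subtracting the inequality at $l-1$ from the equality at $k$ gives the second hypothesis of Lemma~\ref{general}. Inverting the matrix gives the distortions.
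\end{IEEEproof}

\subsubsection{Comments on coding}
The listener decodes every description at once. The BS may fall behind, and it catches up when the path touches. Since a label depends on the whole branch, either encoder can supply the information that the BS lacks. DiSAC2 corresponds to the path that touches at every stage.

Every pair produced by Lemma~\ref{inner} satisfies
\begin{equation}
D_{X_k}\le\nu+\rho^2D_{Y_k},
\label{gaussianpair}
\end{equation}
because $\nu E_k+\rho^2A_k-B_k=(A_k-1)(B_k+\rho^2)\ge0$ at a touching stage. We return to this in Sec.~\ref{sec4}.

\subsection{Successive refinement with $K$ stages}

\begin{theorem}
\label{main}
Consider Gaussian sources and quadratic distortion, with any $K$, any order of speakers and any rates. Suppose that every decoding stage other than $K$ lies on the Wagner Surface. The specification is achievable if and only if
\begin{equation}
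D_{X_K}D_{Y_K}\ge q_Ke^{-2S_K}
\label{condP}
\end{equation}
and, for all consecutive elements $l<k$ of $\cT\cup\{0\}$,
\begin{align}
D_{X_k}&\ge D_{X_l}\max_{l\le j\le k}\ \frac{q_j}{q_l}\,e^{-2(S_k-S_l^X-S_j^Y)},\label{condX}\\
D_{Y_k}&\ge D_{Y_l}\max_{l\le j\le k}\ \frac{q_j}{q_l}\,e^{-2(S_k-S_j^X-S_l^Y)}.\label{condY}
\end{align}
In particular, for $\cT=\{K\}$ the hypothesis is empty, and the rate-distortion region is
\begin{equation}
D_{X_K}\ge\max_{0\le j\le K}q_je^{-2(S_K-S_j^Y)},\quad
D_{Y_K}\ge\max_{0\le j\le K}q_je^{-2(S_K-S_j^X)},\quad
D_{X_K}D_{Y_K}\ge q_Ke^{-2S_K}.
\label{region}
\end{equation}
\end{theorem}

The converse rests on the following lemma, which makes no assumption about the surface.

\begin{lemma}
\label{outer}
For every achievable specification there is a path with $B_k\le E_kD_{X_k}$ and $A_k\le E_kD_{Y_k}$ for all $k\in\cT$.
\end{lemma}

\begin{IEEEproof}
Paths are bounded and defined by closed conditions, so by compactness it suffices to treat a code that meets the specification with $\epsilon=0$. Put
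\[
A'_k=e^{\frac2nI(\bX;C^k|\bY)},\qquad B'_k=e^{\frac2nI(\bY;C^k|\bX)},\qquad E'_k=e^{\frac2nI(\bX,\bY;C^k)} .
\]
If ENCx speaks at stage $k$, then $B'_k=B'_{k-1}$. Since $0\le H(C_k|\bY,C^{k-1})\le H(C_k|C^{k-1})\le nR_k$, we also have
\[
1\le A'_k/A'_{k-1}\le E'_k/E'_{k-1}\le e^{2R_k}.
\]
The case of ENCy is symmetric. The rate-distortion bound for one Gaussian source gives
\[
D_{X_k}\ge e^{-\frac2nI(\bX;C^k)}=B'_k/E'_k,\qquad D_{Y_k}\ge A'_k/E'_k .
\]
By induction on $k$, the source blocks that produce a given value of $C^k$ form a product set. Lemma~\ref{epi} in the Appendix therefore gives $A'_kB'_k\ge\rho^2+\nu E'_k$ for every $k$.

It remains to account for unused rate. Let $\lambda_k=e^{2R_k}E'_{k-1}/E'_k\ge1$. Multiply $A'_k$ by all $\lambda_j$, $j\le k$, at which ENCx speaks, and $B'_k$ by the remaining $\lambda_j$, $j\le k$. Call the results $A_k$ and $B_k$. Then (P1) holds. Since $\prod_{j\le k}\lambda_j=E_k/E'_k\ge1$, we get
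\[
A_kB_k\ge\frac{E_k}{E'_k}(\rho^2+\nu E'_k)\ge\varphi_k,\qquad \frac{A_k}{E_k}\le\frac{A'_k}{E'_k},\qquad\frac{B_k}{E_k}\le\frac{B'_k}{E'_k},
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Let $l<k$ be consecutive in $\cT\cup\{0\}$. Put $a=E_lD_{Y_l}$ and $b=E_lD_{X_l}$. Stage $l$ satisfies (\ref{surface}), so $ab=\varphi_l$ and $a=q_l/D_{X_l}$. Hence (\ref{condX}) can be rewritten as
\begin{equation}
E_kD_{X_k}\ge\max_{l\le j\le k}\frac{\varphi_j}{a\,e^{2(S_j^X-S_l^X)}} .
\label{condX2}
\end{equation}

\textit{Necessity.} Take the path of Lemma~\ref{outer}. Condition (P2) at $K$ gives (\ref{condP}). For $l\le j\le k$, we have $A_j\le a\,e^{2(S_j^X-S_l^X)}$ by (P1), and
\[
E_kD_{X_k}\ge B_k\ge B_j\ge\varphi_j/A_j .
\]
This is (\ref{condX2}), and (\ref{condY}) is symmetric.

\textit{Sufficiency.} Call $(A_j,B_j)_{j=l}^k$ a \textit{segment} if it starts at $(a,b)$, obeys (P1) and (P2), and touches at $k$. These conditions are linear in $(\log A_j,\log B_j)$, so the final values $B_k$ of all segments form an interval $\mathcal J$.

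Let ENCx advance as fast as it can, and ENCy only when it must:
\[
A_j=a\,e^{2(S_j^X-S_l^X)},\qquad B_j=\max_{l\le i\le j}\varphi_i/A_i .
\]
Then (P2) holds. By (\ref{growth}), $\varphi_j/A_j$ does not increase when ENCx speaks, and increases by at most the factor $e^{2R_j}$ when ENCy speaks. So (P1) holds too. If the product $A_jB_j$ ever exceeds $\varphi_k$, shorten the first such step so that the product equals $\varphi_k$, and keep both coordinates fixed from then on. This preserves (P1) and (P2), and yields a segment. By (\ref{condX2}), its final value $B_k$ is at most $u=E_kD_{X_k}$.

Symmetrically, (\ref{condY}) yields a segment with $A_k\le E_kD_{Y_k}$, that is, with $B_k$ at least $v=\varphi_k/(E_kD_{Y_k})$. By (\ref{surface}) or (\ref{condP}), $v\le u$. The interval $\mathcal J$ therefore meets $[v,u]$, so one segment satisfies both $B_k\le E_kD_{X_k}$ and $A_k\le E_kD_{Y_k}$.

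If $k<K$, then $u=v$, and this segment ends at $(E_kD_{Y_k},E_kD_{X_k})$, where the next one starts. The segments thus join into a path that touches at every decoding stage. Lemma~\ref{inner} completes the proof.
\end{IEEEproof}

When the BS decodes at every stage, we recover the theorems of~\cite{CBV10,CBV12} and learn that no other trajectory is possible.

\begin{corollary}
\label{unique}
Let $\cT=\{1,\dots,K\}$. For given speakers and rates, exactly one achievable sequence of distortion pairs lies on the Wagner Surface at all stages. It is that of DiSAC2: stage $k$ multiplies the speaker's distortion by $e^{-2R_k}$ and the listener's by $q_k/q_{k-1}$.
\end{corollary}

\begin{IEEEproof}
By (\ref{growth}), $e^{-2R_k}\le q_k/q_{k-1}\le1$. For $l=k-1$, the maxima in (\ref{condX}) and (\ref{condY}) are therefore the two stated factors. Their product is exactly the factor that (\ref{surface}) requires, so both inequalities must be equalities.
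\end{IEEEproof}

\subsection{Additional theoretical properties}
\subsubsection{Feasible region of the distortion pairs}
Suppose now that only the cumulative sum-rate is constrained. The BS reconstructs $m$ times in succession, and the messages sent before the $i$-th reconstruction have total rate at most $S_i$, where $0=S_0\le S_1\le\dots\le S_m$. The number, order and individual rates of the messages are free. In the next theorem and its proof, subscripts count reconstructions.

\begin{theorem}
\label{sumrate}
Under these sum-rate constraints, the pairs $(D_{X_i},D_{Y_i})_{i=1}^m$ are achievable if and only if
\begin{equation}
D_{X_i}D_{Y_j}\ge\left(1-\rho^2+\rho^2e^{-2S_{\min(i,j)}}\right)e^{-2S_{\max(i,j)}}\qquad\text{for all }0\le i,j\le m .
\label{cross}
\end{equation}
In that case they are met by a DiSAC2 trajectory with $2m$ stages.
\end{theorem}

\begin{IEEEproof}
Condition (\ref{cross}) reads $(E_iD_{X_i})(E_jD_{Y_j})\ge\min\{\varphi_i,\varphi_j\}$. Apply Lemma~\ref{outer} to any code, with its own rates and distortions. The left side is at least $B_iA_j$, which is at least $\varphi_{\min(i,j)}$ because both coordinates are nondecreasing. The right side of (\ref{cross}) is continuous and nonincreasing in the sum-rates, so (\ref{cross}) is necessary.

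Conversely, assume (\ref{cross}) and define
\[
B_i=\max_{0\le j\le m}\frac{\min\{\varphi_i,\varphi_j\}}{E_jD_{Y_j}},\qquad
A_i=\frac{\varphi_i}{B_i}=\min_{0\le j\le m}E_jD_{Y_j}\max\{1,\varphi_i/\varphi_j\}.
\]
Both sequences are nondecreasing. We have $B_i\le E_iD_{X_i}$ by (\ref{cross}), and $A_i\le E_iD_{Y_i}$ by taking $j=i$. In particular $A_0=B_0=1$. Before reconstruction $i$, let ENCx raise $A_{i-1}$ to $A_i$, bringing the sum-rate to the value $S\in[S_{i-1},S_i]$ with $\rho^2+\nu e^{2S}=A_iB_{i-1}$. Then let ENCy raise $B_{i-1}$ to $B_i$ at rate $S_i-S$. By (\ref{growth}) this is a path. It touches at all $2m$ stages, and Lemma~\ref{inner} applies.
\end{IEEEproof}

The terms $i=j$ of (\ref{cross}) are the sum-rate bounds of DSC2, and those with one index zero are the single-source bounds. The remaining terms are the exact price of successive refinement.

\subsubsection{Rate allocation between two channels}
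Let the BS reconstruct once, and let $R_X$ and $R_Y$ be the total rates of the encoders. Put $s=e^{-2(R_X+R_Y)}$ and $q=\nu+\rho^2s$. Part (a) below is the Gaussian region of the network in~\cite[Fig.~1(b)]{CBV10}.

\begin{corollary}
\label{alloc}
(a) With two stages, ENCx first, $(D_X,D_Y)$ is achievable if and only if
\begin{equation}
D_X\ge\max\{s,\,qe^{-2R_X}\},\qquad D_Y\ge(\nu+\rho^2e^{-2R_X})e^{-2R_Y},\qquad D_XD_Y\ge qs .
\label{two}
\end{equation}
(b) If $R_X$ and $R_Y$ may be divided among any number of stages, the middle condition is replaced by $D_Y\ge\max\{s,\,qe^{-2R_Y}\}$. Three stages attain this whole region.
\end{corollary}

\begin{IEEEproof}
Part (a) is (\ref{region}) for $K=2$, since $q_2\le q_1\le1\le q_1e^{2R_X}$. Necessity in (b) follows from the terms $j=0$ and $j=K$ of (\ref{region}).

For sufficiency, use the order ENCx, ENCy, ENCx with rates $(t,R_Y,R_X-t)$. By (\ref{region}), the numbers $x$ for which $(x,qs/x)$ is achievable form an interval whose ends are continuous in $t$. It is nonempty by Corollary~\ref{unique}. The union over $t\in[0,R_X]$ is therefore an interval. By (a) and its mirror image, this union contains $\max\{s,qe^{-2R_X}\}$ (at $t=R_X$) and $qs/\max\{s,qe^{-2R_Y}\}$ (at $t=0$). So it meets $[qs/D_Y,D_X]$.
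\end{IEEEproof}

Without overhearing, the first condition of (\ref{two}) becomes $D_X\ge(\nu+\rho^2e^{-2R_Y})e^{-2R_X}$ and the others are unchanged~\cite{WTV}. For $R_X,R_Y>0$, the regions of DSC2, of two stages and of three stages are thus strictly increasing, and further stages add nothing. For example, let $\rho^2=e^{-2R_X}=e^{-2R_Y}=1/2$. Two-stage DiSAC2 gives $D_X=5/12$, and DSC2 cannot go below $D_X=3/8$. Two stages with relaying reach $(D_X,D_Y)=(5/16,1/2)$, still on the Wagner Surface.

\section{Extension to stages off the Wagner Surface}
\label{sec4}
We now prescribe the stage rates and allow arbitrary intermediate distortions. The encoders alternate, starting with ENCx.

\begin{theorem}
\label{off}
(a) Let $K=2$, $\cT=\{1,2\}$ and $\bar D=\min\{D_{Y_1},\,\nu+\rho^2D_{X_1}\}$. A specification is achievable if and only if $(D_{X_2},D_{Y_2})$ satisfies (\ref{two}) with $(R_X,R_Y)=(R_1,R_2)$, and
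\[
\bar D\ge q_1,\qquad \bar D\,D_{X_2}\ge q_2e^{-2R_1}.
\]
(b) Let $K=3$ and $\cT=\{2,3\}$. For every $0<\rho<1$ there is an achievable specification that ceases to be achievable when $D_{X_2}$ is replaced by $\nu+\rho^2D_{Y_2}$.
\end{theorem}

Inequality (\ref{gaussianpair}) is linear in the distortions. The Gaussian procedure of Lemma~\ref{inner} therefore cannot meet the specification in (b), even with subdivided stages and time sharing. The proof perturbs a Gaussian law, as Abbe and Zheng~\cite{AZ} did for channel coding problems.

\begin{IEEEproof}[Proof of (a)]
Since $\bY-\rho\bX$ is independent of $(\bX,C_1)$, the BS can estimate $\bY$ at stage 1 by $\rho$ times its estimate of $\bX$. So $D_{Y_1}$ may be replaced by $\bar D$. Lemma~\ref{outer} then gives $\varphi_1\le A_1\le E_1\bar D$ and $\varphi_2\le A_1B_2\le E_1\bar D\,E_2D_{X_2}$. With Corollary~\ref{alloc}, this proves necessity.

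Conversely, the conditions allow us to choose $A$ with
\[
\max\{\varphi_1,\,q_2/D_{X_2}\}\le A\le\min\{E_1,\,\varphi_2,\,E_1\bar D,\,E_2D_{Y_2}\}.
\]
Define $E'\in[1,E_1]$ by $\nu+\rho^2/E'=A/E_1$, and split stage 1 into two parts of rates $\frac12\log E'$ and $\frac12\log(E_1/E')$. Then
\[
(1,1),\quad(AE'/E_1,\,1),\quad(A,1),\quad(A,\varphi_2/A)
\]
is a path that touches after the first part and at the end. Lemma~\ref{inner} gives the pairs $(1/E',A/E_1)$ and $(q_2/A,A/E_2)$, which meet the specification.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
\textit{Step 1: the descriptions.} Under a reference law $P$, let $W\sim\mathcal N(0,1)$, let $\Theta$ be uniform on $[0,2\pi)$, and let $W$, $\Theta$ and $(X,Y)$ be independent. Put $U=Y+W$. Fix $\lambda$ with $\rho^2\lambda^2>4\nu$, let $\omega=\lambda\rho/\nu$, and define
\[
\zeta=\exp\Big(i\lambda\big(\tfrac Y\nu-W\big)+\tfrac{\lambda^2}{2\nu}+\tfrac{\lambda^2}{2}\Big),\qquad
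\zeta_0=\exp\Big(\tfrac{i\lambda U}{\nu}+\tfrac{\lambda^2}{2\nu}+\tfrac{\lambda^2}{2\nu^2}\Big),
\]
\[
\xi=\cos(\omega X+\Theta),\qquad \eta=\mathrm{Re}\big[e^{i\Theta}(\zeta-\zeta_0)\big].
\]
These variables are bounded. With $F=\exp(i\lambda Y/\nu+\lambda^2/(2\nu))$, Gaussian integration gives
\begin{equation}
\Ex[\zeta-\zeta_0|X,Y]=0,\qquad \Ex[W(\zeta-\zeta_0)|X,Y]=-i\lambda\big(1+\tfrac1\nu\big)F,\qquad \Ex[\zeta|X,U]=e^{i\omega X}.
\label{ids}
\end{equation}
For the last identity, note that $Y/\nu-W\sim\mathcal N(\rho X/\nu,\,1+1/\nu)$ given $(X,U)$.

For small $\delta>0$, let $P'$ have density $(1+\delta\xi)(1+\delta\eta)$ with respect to $P$. Primes denote quantities under $P'$. By the first identity in (\ref{ids}), $(X,Y)$ keeps its law, $\Theta$ is generated from $X$, and $U$ is generated from $(Y,\Theta)$. Let $d=\Ex'(Y-U/2)^2$. We claim that, for small $\delta$,
\begin{equation}
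e^{-2I'(X;\Theta,U)}>\nu+\rho^2d .
\label{gain}
\end{equation}

\textit{Step 2: proof of the claim.} Put $Z=X-\rho Y$, $\tilde Y=Y-U/2=(Y-W)/2$ and $\tilde X=X-\rho U/2=\rho\tilde Y+Z$. Under $P$, $\tilde X$ is independent of $(\Theta,U)$ and has variance $\sigma^2=\nu+\rho^2/2=(1+\nu)/2$. Terms linear in $\delta$ vanish on averaging over $\Theta$, so
\[
d=\tfrac12+\delta^2\Ex[\xi\eta\tilde Y^2],\qquad
h'(X|\Theta,U)=\tfrac12\log(2\pi e\sigma^2)+\frac{\delta^2\Ex[\xi\eta\tilde X^2]}{2\sigma^2}-\mathcal D,
\]
where $\mathcal D$ is the $P'$-average of the relative entropy of $P'_{X|\Theta,U}$ with respect to $P_{X|U}$. By the last identity in (\ref{ids}), the ratio of these conditional densities is $1+2\delta(\xi-\Ex[\xi|\Theta,U])+O(\delta^2)$, uniformly. Bounding relative entropy by the $\chi^2$ divergence and using $\Ex\xi^2=\frac12$ gives $\mathcal D\le2\delta^2+O(\delta^3)$.

Next, $\tilde X^2-\rho^2\tilde Y^2=Z^2+\rho YZ-\rho WZ$. The first two terms are orthogonal to $\xi\eta$ by (\ref{ids}). Since $Y-\rho X$ has variance $\nu$ and covariance $-\rho\nu$ with $Z$, we have $\Ex[Ze^{-i\omega X}F]=-i\lambda\rho$. Averaging over $\Theta$ and using the middle identity in (\ref{ids}),
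\[
\Ex[\xi\eta(\tilde X^2-\rho^2\tilde Y^2)]=-\frac\rho2\,\mathrm{Re}\Big[-i\lambda\big(1+\tfrac1\nu\big)(-i\lambda\rho)\Big]=\frac{\sigma^2\rho^2\lambda^2}{\nu}.
\]
Together with $\log(\nu+\rho^2d)\le\log\sigma^2+\rho^2(d-\frac12)/\sigma^2$, this yields
\[
h'(X|\Theta,U)-\tfrac12\log\big(2\pi e(\nu+\rho^2d)\big)\ge\delta^2\Big(\frac{\rho^2\lambda^2}{2\nu}-2\Big)-O(\delta^3)>0
\]
for small $\delta$. This is (\ref{gain}). Fix such a $\delta$.

\textit{Step 3: the specification.} Let $V=Y+\sqrt\tau\,W'$ with a new independent standard normal $W'$. Apply Lemma~\ref{general} under $P'$ to four messages. ENCx describes $\Theta$ at rate $I'(X,Y;\Theta)$. ENCy describes $U$ at rate $I'(X,Y;U|\Theta)$, and the BS decodes. ENCy then describes $V$ at rate $I'(Y;V|X,\Theta,U)$. Finally ENCx, with a constant description, transmits at rate $I'(X;V|\Theta,U)$, and the BS decodes again.

Merging the two messages of ENCy gives an achievable three-stage specification with $D_{Y_2}=d$, $D_{Y_3}=\tau$, $D_{X_2}=D_{X_3}=1$ and
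\[
S_2=I'(X;\Theta,U)+\tfrac12\log(1+\nu/\tau)+I'(Y;U|X,V,\Theta).
\]
The last term is at most $\Ex'\log\big[p'(U|Y,\Theta)/p'(U|V,\Theta)\big]$, where $p'(u|y,\theta)$ is the test channel of $U$. This equals $\tau/2+O(\sqrt\tau)$, because $\log(1+\delta\eta)$ is uniformly Lipschitz in $y$.

Now keep the rates, $D_{Y_2}$ and $D_{Y_3}$, and let $D_{X_2}$ be any achievable value. Lemma~\ref{outer} gives $B_2=B_3\ge\varphi_3/(E_3\tau)\ge\nu/\tau$. Hence $D_{X_2}\ge(\nu/\tau)e^{-2S_2}$. As $\tau\to0$ this bound tends to $e^{-2I'(X;\Theta,U)}$, so by (\ref{gain}) it exceeds $\nu+\rho^2d$ for small $\tau$.
\end{IEEEproof}

\section{Conclusions}
For two Gaussian encoders with broadcast advantage and quadratic distortion, we characterized successive refinement along the Wagner Surface, with an arbitrary final distortion pair. We also found the full region under cumulative sum-rate constraints. Ping-pong coding is optimal under those constraints, and it gives the only trajectory that is on the surface after every message. When the stage rates are prescribed and reconstructions may be skipped, relaying can do strictly more.

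The region with prescribed stage rates and arbitrary intermediate distortions remains open for $K\ge3$. Theorem~\ref{off} shows that it is larger than what our Gaussian procedure attains.

\appendix[The information inequality used in Lemma~\ref{outer}]
For two messages produced separately, the inequality below is due to Courtade and Jiao; see~\cite[Proposition~1 and Remark~1]{Courtade}. We need it for a conversation and include a proof. The proof uses Rioul's transport argument for the entropy power inequality~\cite{Rioul} and the auxiliary variables of~\cite{Kaspi}. Its first step is a lower bound on the Stein kernel, closely related to the inverse logarithmic Sobolev inequality of~\cite{AKSW}.

\begin{lemma}
\label{epi}
Let $C$ take finitely many values, with $\Pr(C=m|\bX,\bY)=f_m(\bX)g_m(\bY)$ for measurable functions $f_m,g_m$ with values in $[0,1]$. Then
\[
e^{\frac2n[I(\bX;C|\bY)+I(\bY;C|\bX)]}\ge\rho^2+\nu\,e^{\frac2nI(\bX,\bY;C)} .
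\]
\end{lemma}

\begin{IEEEproof}
Let $p$ be the density of one source pair, $c=\rho/\nu$, and $\psi(t)=\frac12\log\big(1+c^2e^{2t}/(2\pi e)^2\big)$. In Steps 1 and 2, $(X,Y)$ denotes a pair with density proportional to $p(x,y)f(x)g(y)$, where $f,g$ take values in $[0,1]$. We first show that
\begin{equation}
I(X;Y)\ge\psi\big(h(X,Y)\big).
\label{scalar}
\end{equation}
We may assume that $f$ and $g$ are smooth and bounded away from zero. Indeed, general $f,g$ are almost everywhere limits of such functions with values in $(0,1]$. The joint and marginal densities then stay below a constant times the Gaussian ones, so the entropies converge by dominated convergence.

\textit{Step 1.} Let $\gamma$ and $\Phi$ be the standard normal density and distribution function. Let $p_x$, $F_x$ and $\mu_x$ be the density, distribution function and mean of $Y$ given $X=x$. Put
\[
w_x(y)=\int_y^\infty(t-\mu_x)p_x(t)\,dt>0 .
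\]
Fix $x$, and write $z=\Phi^{-1}(F_x(y))$ and $\kappa=\gamma(z)$. Since $\kappa'=-zp_x$ and $w_x'=-(y-\mu_x)p_x$,
\[
\frac{d}{dy}\,\frac{\kappa^2(y-\mu_x)}{w_x}=\frac{\kappa^2}{w_x}+p_x\Big(\frac{\kappa\,(y-\mu_x)}{w_x}-z\Big)^2-p_xz^2 .
\]
We have $w_x\ge(y-\mu_x)(1-F_x)$ and $w_x\ge(\mu_x-y)F_x$. As $\gamma(z)^2/\Phi(-|z|)\to0$ for $|z|\to\infty$, the differentiated function vanishes at $\pm\infty$. Integration gives $\int\kappa^2/w_x\,dy\le\int p_xz^2\,dy=1$. By Jensen's inequality, $\int p_x\log\big(\kappa^2/(p_xw_x)\big)dy\le0$, that is,
\begin{equation}
\int p_x\log\frac{w_x}{p_x}\,dy\ge2h(Y|X=x)-\log(2\pi e).
\label{stein}
\end{equation}
These logarithms are also integrable jointly in $(X,Y)$. To see this, note that $p_x$ is within constant factors of the $\mathcal N(\rho x,\nu)$ density, that $w_x$ is uniformly bounded above, and that $\kappa^2/(p_xw_x)$ has mean at most one.

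\textit{Step 2.} Write $N(\cdot)=e^{2h(\cdot)}/(2\pi e)$. Let $G_1,G_2$ be independent standard normal variables. Realize the pair as $X=T(G_1)$, with $T$ increasing, and $Y=H(G_1,G_2)=F_X^{-1}(\Phi(G_2))$. Since $p_x(y)\propto g(y)e^{-y^2/(2\nu)+cxy}$, we have $\partial_xF_x(y)=-c\,w_x(y)$. The partial derivatives of $H$ are therefore
\[
H_1=c\,T'(G_1)\frac{w_X(Y)}{p_X(Y)}>0,\qquad H_2=\frac{\gamma(G_2)}{p_X(Y)}>0 .
\]
Put $r_i=\exp\Ex\log H_i$. Then $r_2^2=N(Y|X)$. Also $\Ex\log T'(G_1)=\frac12\log N(X)$, so (\ref{stein}) gives $r_1^2\ge c^2N(X)N(Y|X)^2$.

For $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$, let $G=\alpha G_1+\beta G_2$ and $G'=\alpha G_2-\beta G_1$, which are independent. For fixed $G'$, $Y$ is an increasing function of $G$ with derivative $\alpha H_1+\beta H_2$. By the convexity of $(s,t)\mapsto\log(\alpha e^s+\beta e^t)$,
\[
h(Y)\ge h(Y|G')=h(G)+\Ex\log(\alpha H_1+\beta H_2)\ge h(G)+\log(\alpha r_1+\beta r_2).
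\]
Taking $(\alpha,\beta)$ proportional to $(r_1,r_2)$ gives $N(Y)\ge N(Y|X)+c^2N(X)N(Y|X)^2$. Division by $N(Y|X)$ gives (\ref{scalar}).

\textit{Step 3.} In this step $X_i,Y_i$ are the letters of $\bX,\bY$. Let $Q_i=(C,X^{i-1},Y_{i+1}^n)$. Under the source law, $X_{i+1}^n$ and $Y^{i-1}$ are independent given $(X^i,Y_i^n)$. Integrating them out shows that, given $Q_i$ with $C=m$, the pair $(X_i,Y_i)$ has density proportional to $p(x,y)f(x)g(y)$, where
\[
f(x)=\Ex[f_m(\bX)|X^{i-1},X_i=x,Y_{i+1}^n],\qquad g(y)=\Ex[g_m(\bY)|X^{i-1},Y_i=y,Y_{i+1}^n].
\]
The law of $X_i$ given $(C,X^{i-1},\bY)$ is proportional to $p(x,Y_i)f(x)$, and so does not depend on $Y^{i-1}$. With the symmetric statement for $Y_i$, the chain rule gives
\[
h(\bX|\bY,C)=\sum_ih(X_i|Y_i,Q_i),\qquad h(\bY|\bX,C)=\sum_ih(Y_i|X_i,Q_i).
\]
All entropies here are finite because $C$ takes finitely many values. Let $n\Delta=h(\bX|C)-\sum_ih(X_i|Q_i)$, which is nonnegative. Then
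\[
I(\bX;\bY|C)=\sum_iI(X_i;Y_i|Q_i)+n\Delta,\qquad h(\bX,\bY|C)=\sum_ih(X_i,Y_i|Q_i)+n\Delta .
\]
The function $\psi$ is convex and $\psi'\le1$. Applying (\ref{scalar}) given $Q_i$, and then Jensen's inequality, we obtain
\[
\tfrac1nI(\bX;\bY|C)\ge\psi\big(\tfrac1nh(\bX,\bY|C)\big).
\]
Finally, let $\Pi$ be the left side of the lemma and $E=e^{\frac2nI(\bX,\bY;C)}$. Then $e^{\frac2nI(\bX;\bY|C)}=\Pi/(\nu E)$ and $e^{\frac2nh(\bX,\bY|C)}=(2\pi e)^2\nu/E$. The last display becomes $\Pi/(\nu E)\ge1+\rho^2/(\nu E)$, which is the claim.
\end{IEEEproof}

\end{document}
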